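# Limits of the ICNN Gradient Step Denoiser: A Sharp Logarithmic Risk Bound for Spread Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient step denoiser whose potential is a globally $L$-smooth input convex neural network (ICNN) is strictly pseudo-contractive by construction. We study how much accuracy this construction can deliver under Gaussian noise of variance $\sigma^2$ in $\mathbb R^n$. Call a prior *spread* if its mean absolute deviation in every direction is comparable to its per-coordinate standard deviation $v$. Examples include rank-one sign matrices and one-sparse signals in suitable redundant dictionaries. For every spread prior with $v^2\ge\sigma^2\Lambda$, where $\Lambda=\log(2K(1+L))$, we prove that every such denoiser of depth $K$ has mean squared error at least of order $n\sigma^2/\Lambda$. The bound holds for arbitrary widths, weights and convex non-decreasing activations. On an explicit prior it is attained up to a constant when $K\le L\le n$, and up to a factor $\log^2 n$ when $L=1$ and $\log(2K)\le n$. On the same prior, an unrestricted convex 1-smooth potential has error $O(\sigma^2\log n)$. The main tool is a dimension-free Gaussian comparison inequality for ICNNs.

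## 1 Introduction

An operator $T:\mathbb R^n\to\mathbb R^n$ is $d$-strictly pseudo-contractive ($d$-SPC), with $d<1$, if
$$\|T(x)-T(y)\|^2\le\|x-y\|^2+d\,\|(x-T(x))-(y-T(y))\|^2\quad\text{for all }x,y.\tag{1}$$
The case $d=-1$ is firm nonexpansiveness (FNE). Conditions of this kind underlie convergence proofs for Plug-and-Play methods and for RED-PRO [4, 6, 7], but they are hard to impose on a neural network.

Zhang, Zeng, Deng and Wang [1] showed that the architecture can impose them. If $\psi$ is an $L$-smooth ICNN [2], then the gradient step (GS) denoiser $T=I-\nabla\psi$ satisfies (1) everywhere with $d=1-2/L$. Conversely, (1) makes $\nabla\psi$ Lipschitz with constant $2/(1-d)$. Following [3], they warn that the non-negative weights of an ICNN may limit its expressivity. They do not quantify this loss.

One might hope to remove the loss by widening the network, adding layers, changing the activation, or letting $d$ approach $1$. We measure how far these changes can go. **On a spread prior at high signal-to-noise ratio, they improve on the noisy input by at most a factor of order $\log(2K(1+L))$, in any dimension.** Our contributions are the following.

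1. **A comparison inequality.** Up to a small remainder, a depth-$K$ ICNN has at least as large a mean on a spread random vector as on a Gaussian vector that is smaller by a factor of order $\sqrt{\log K}$ (Theorem 4.2).
2. **A risk bound for all spread priors.** Theorem 4.3 bounds the error of every smooth ICNN GS denoiser from below. It needs no restriction on width or weights.
3. **Matching examples.** For an explicit prior at high signal-to-noise ratio, the optimal error is $\Theta(n\sigma^2/\log(2L))$ when $K\le L\le n$. For FNE denoisers on this prior and fixed $0<\gamma<1$, the least depth that reaches error $n^{1-\gamma}\sigma^2$ is $\exp(n^{\gamma+o(1)})$ (Corollary 5.3).

## 2 Related works

### 2.1 Constrained denoisers

GS denoisers were introduced in [3, 5]. Spectral methods promote (1) by penalizing Jacobians at training samples [6, 7], whereas [1] obtains it globally. Statistical barriers that apply to all convex penalties are known in regression [15, 16]. The barrier here has a different source. In our examples a convex potential denoises very well, and the loss comes from representing it by an ICNN.

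### 2.2 Expressivity of ICNNs

ICNNs and their gradients are universal when depth is unrestricted [8, 9]. Gagneux et al. [14] exhibit convex ReLU networks that no ICNN of the same depth represents. Hertrich and Loho [13] bound the *size* of ICNNs from below through extension complexity.

The closest results concern depth at unlimited width. Bakaev et al. [10] prove that representing the maximum of $n$ numbers exactly needs depth $n-1$, and that no fixed depth represents all convex piecewise linear functions in dimension three. Approximation of simplices by polytopes of small depth is studied in [11, 12]. These results use the facial structure or symmetry of particular polytopes. Ours concerns the statistical error of the gradient, applies to a whole class of priors, and covers smooth activations such as the softplus used in [1].

For a single maximum of $K$ linear forms, a factor $\sqrt{\log K}$ between Gaussian and other averages is classical; see [17, Chapters 3 and 4]. The new point is that it survives $K$ nested layers of unlimited width.

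## 3 Preliminaries

Throughout, $G$ and $Z$ are independent standard Gaussian vectors, independent of the signal $X$, and $\xi$ is a standard Gaussian scalar. We write $r_\pm=\max(\pm r,0)$. The letters $c,C$ denote positive absolute constants. A function is $L$-smooth if its gradient is $L$-Lipschitz on all of $\mathbb R^n$.

**Definition 3.1.** Let $\mathcal N_0$ be the affine functions. Let $\mathcal N_k$ consist of all finite sums
$$\ell+\sum_j c_j\,\phi_j\circ f_j,$$
where $\ell$ is affine, $c_j\ge0$, $f_j\in\mathcal N_{k-1}$, and each $\phi_j:\mathbb R\to\mathbb R$ is convex and non-decreasing. Let $\mathcal P_k$ be the class obtained when every activation is $r\mapsto r_+$.

Both families increase with $k$. They are closed under non-negative combinations and affine changes of the input. The class $\mathcal N_K$ contains every network with $K$ hidden layers in [1, Proposition 4.1], and it also allows arbitrary skip connections. We study
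$$\mathcal R(\psi)=\mathbb E\,\|(I-\nabla\psi)(X+\sigma Z)-X\|^2,\qquad \mathcal R_{K,L}=\inf\{\mathcal R(\psi):\psi\in\mathcal N_K\text{ is }L\text{-smooth}\}.$$
The choice $\psi=0$ returns the noisy input and has risk $n\sigma^2$.

**Definition 3.2.** For a non-constant square-integrable $X$, put
$$s(X)=\inf_{\|e\|=1,\ b\in\mathbb R}\mathbb E|\langle e,X\rangle-b|,\qquad v^2=\tfrac1n\,\mathbb E\|X-\mathbb EX\|^2 .$$
The prior is *$\kappa$-spread* if $s(X)\ge\kappa v$, where $\kappa>0$. Necessarily $\kappa\le1$.

The next fact is the usual duality for lift zonoids [18].

**Proposition 3.3.** *If $s(X)>0$, then for every $r\in\mathbb R^n$ there is a measurable function $h_r$ with*
$$|h_r|\le\|r\|/s(X),\qquad \mathbb E h_r(X)=0,\qquad \mathbb E[h_r(X)X]=r.$$

*Proof.* The set $\{(\mathbb Eh(X),\mathbb E[h(X)X]):|h|\le1\}$ is convex and, by weak-$*$ compactness, compact. Its support function at $(b,e)$ is $\mathbb E|b+\langle e,X\rangle|\ge s(X)\|e\|$. Hence it contains every point $(0,r)$ with $\|r\|\le s(X)$. Now rescale. $\square$

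We also need Gaussian tails. Put $Q(x)=\mathbb P(\xi>x)$ and $H(x)=\mathbb E(\xi-x)_+$. Shifting the density and integrating gives
$$Q(x+y)\le e^{-y^2/2}Q(x),\qquad H(x+y)\le e^{-y^2/2}H(x)\qquad(x,y\ge0).\tag{2}$$
Let $\mathbb B$ be the unit ball. The Gaussian isoperimetric inequality [24] says that, for closed $A$, $\mathbb P(G\notin A)=Q(x)$ implies $\mathbb P(G\notin A+y\mathbb B)\le Q(x+y)$. Together with (2), this gives
$$\mathbb P(G\notin A+y\mathbb B)\le e^{-y^2/2}\,\mathbb P(G\notin A)\quad\text{whenever }\mathbb P(G\notin A)\le\tfrac12.\tag{3}$$

## 4 The risk of ICNN gradient step denoisers

### 4.1 A Gaussian comparison for ICNNs

Start from the output of a ReLU network and move towards the input. Each neuron discards the part of the Gaussian measure on which it is inactive. We imitate it by discarding a part of the law of $X$ with the same mass and almost the same first moment. Affine functions cannot distinguish the two remainders, and non-negative weights preserve the resulting inequality. The difficulty is to repeat this $K$ times without exhausting the law of $X$ anywhere.

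Fix $t\ge1$, put $\delta=e^{-t^2/2}$, and suppose that $\mathbb EX=0$ and $s(X)\ge15t$. A pair of measurable weights $\alpha:\mathbb R^n\to[0,1]$ and $\beta:\mathbb R^n\to[0,\infty)$ is *admissible* if, with $p=\mathbb E\alpha(G)$,
$$\mathbb E\beta(X)=p,\qquad|\beta-p|\le p/3,\qquad\|\mathbb E[\beta(X)X]\|\le tp.$$
Its *discrepancy* is $\Delta=\mathbb E[\beta(X)X]-\mathbb E[\alpha(G)G]$.

**Proposition 4.1.** *If $(\alpha,\beta)$ is admissible and $0\le\alpha'\le\alpha$, then there is $\beta'\le\beta$ such that $(\alpha',\beta')$ is admissible with discrepancy $\|\Delta'\|\le\|\Delta\|+2\delta$.*

The proof is in Appendix A. The constants in the definition of admissibility do not deteriorate, so the step can be repeated. This leads to the following theorem, proved in Appendix B.

**Theorem 4.2.** *Let $K\ge1$, $t\ge1$ and $\theta>0$. Let $X$ be centered and square-integrable, with $s(X)\ge15t\theta$. Every $g\in\mathcal N_K$ of at most quadratic growth satisfies*
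$$\mathbb Eg(\theta G)\le\mathbb Eg(X)+4Ke^{-t^2/2}\big[\mathbb Eg(16Kt\theta G)-g(0)\big].\tag{4}$$

### 4.2 The lower bound

**Theorem 4.3.** *Let $X$ be $\kappa$-spread, let $K\ge1$ and $L,\sigma>0$, and put $\Lambda=\log(2K(1+L))$. Then*
$$\mathcal R_{K,L}\ \ge\ c\,\frac{\kappa^2n}{\Lambda}\,\min\Big\{\sigma^2,\ \frac{\kappa^2v^2}{\Lambda}\Big\}.\tag{5}$$

*Proof.* Translation and the rescaling $\psi\mapsto\sigma^{-2}\psi(\sigma\,\cdot)$ preserve depth and smoothness. We may therefore assume $\mathbb EX=0$ and $\sigma=1$. Set
$$t=8\sqrt\Lambda,\qquad\theta=\min\Big\{1,\frac{\kappa v}{15t}\Big\},\qquad\lambda=\frac{15t\theta}{\kappa v}\in(0,1].$$
If $g$ is $L$-smooth, the bracket in (4) is at most $128K^2t^2\theta^2Ln$. Since $t^2e^{-t^2/4}\le4/e$ and $e^{t^2/4}\ge2^{16}K^3L$, the remainder in (4) is at most
$$512K^3L\,t^2e^{-t^2/2}\,\theta^2n\le\theta^2n/80.$$

Let $\psi\in\mathcal N_K$ be $L$-smooth. Write $Y=X+Z$, let $X'$ be an independent copy of $X$, and put $\eta=\sqrt{1+\theta^2}-1$. Then $0.4\,\theta^2\le\eta\le\theta^2/2$, and
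$$\begin{aligned}
\mathbb E\psi(Y)&\ge\mathbb E\psi\big((1-\lambda)X+Z+\lambda X'\big)\\
&\ge\mathbb E\psi\big((1-\lambda)X+Z+\theta G\big)-\theta^2n/80\\
&=\mathbb E\psi\big((1-\lambda)X+(1+\eta)Z\big)-\theta^2n/80\\
&\ge\mathbb E\psi(Y)+\mathbb E\langle\nabla\psi(Y),\eta Z-\lambda X\rangle-\theta^2n/80.
\end{aligned}$$
The first and last lines use convexity. The second applies Theorem 4.2, conditionally on $(X,Z)$, to a translate of $\psi$ and the vector $\lambda X'$. The third uses that $Z+\theta G$ has the law of $(1+\eta)Z$.

The denoising error is $E=Z-\nabla\psi(Y)$, and $\mathbb E\langle Z,\eta Z-\lambda X\rangle=\eta n$. Hence
$$\mathbb E\langle E,\eta Z-\lambda X\rangle\ge\eta n-\theta^2n/80\ge\theta^2n/3.$$
By the Cauchy–Schwarz inequality,
$$\mathcal R(\psi)\ge\frac{\theta^4n}{9(\eta^2+\lambda^2v^2)}\ge\frac{\theta^2n}{9(1/4+14400\Lambda/\kappa^2)}\ge c\,\frac{\kappa^2\theta^2n}{\Lambda}.$$
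Substituting the value of $\theta$ gives (5). $\square$

*Remark 4.4.* When $v^2\ge\sigma^2\Lambda$, the gain over the noisy input is at most $10\log_{10}\Lambda$ decibels plus a constant depending only on $\kappa$. For a $d$-SPC denoiser one takes $L=2/(1-d)$. A large $L$ carries its own cost, since the relaxation weight in [1, Algorithm 1] must be below $2/L$. The proof uses the *global* constant $L$. An estimate of the Hessian norm at sample points cannot be substituted in it.

## 5 Examples and sharpness

### 5.1 Spread priors

Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}$. Hence a symmetric $X$ with covariance $v^2I$ is $M^{-1/2}$-spread whenever
$$\mathbb E\langle e,X\rangle^4\le Mv^4\quad\text{for all unit }e.\tag{6}$$

**Rank-one matrices.** Let $n=p^2$ and $X=v\,\varepsilon\varepsilon'^{\top}$, where $\varepsilon,\varepsilon'$ are independent uniform sign vectors. Two applications of the fourth-moment Khintchine inequality give (6) with $M=9$. Singular value soft thresholding is an FNE GS denoiser with risk $O(p\sigma^2)$ [21]. If $v^2\ge p\sigma^2$, then (5) shows that an ICNN can come within a constant factor of this rate only when $K(1+L)\ge e^{\Omega(p)}$.

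**Two orthonormal bases.** By Kashin's theorem [20], for every $n$ there is an orthogonal matrix $U$ with $\|e\|_1+\|Ue\|_1\ge c\sqrt n\|e\|$ for all $e$. Choose a row of $I$ or $U$ uniformly and multiply it by $\pm v\sqrt n$ with a uniform sign. The resulting prior is $c/2$-spread. Thus (5) already applies to one-sparse signals in a twofold redundant dictionary.

**The Kerdock prior.** Let $n\ge4$ be a power of four. Then $\mathbb R^n$ has $n/2+1$ orthonormal bases such that $|\langle a,a'\rangle|=n^{-1/2}$ for vectors from different bases [19]. Put $B=n/4$. Call $B$ of these bases *signal bases* and $B$ others *filter bases*. Let $X=\pm v\sqrt n\,u$, where the sign is uniform and $u$ is uniform among the $nB$ signal vectors.

**Proposition 5.1.** *The Kerdock prior is $5^{-1/2}$-spread.*

*Proof.* We use a standard computation for mutually unbiased bases [25]. Each basis spans a space of matrices $\operatorname{span}\{uu^\top-I/n\}$, and these spaces are orthogonal for different bases. For a unit vector $e$, the projection of $ee^\top$ onto one such space has squared norm $\sum_u\langle u,e\rangle^4-1/n$. By Bessel's inequality, the sum of $\langle u,e\rangle^4$ over all signal vectors is at most $1+B/n=5/4$. This is (6) with $M=5$. $\square$

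### 5.2 Matching upper bounds

**Theorem 5.2.** *For the Kerdock prior and all $v,\sigma>0$, the following hold.*

*(i) Some convex 1-smooth potential has risk at most $C\sigma^2\log n$.*

*(ii) If $e^{5/2}\le L\le n$, some $L$-smooth softplus ICNN with one hidden layer of width $n^2/2$ has risk at most $70\,n\sigma^2/\log L$.*

*(iii) If $K\ge1$ and $\log(2K)\le n$, some 1-smooth softplus ICNN of depth at most $K$ has risk at most $Cn\sigma^2\log^2n/\log(2K)$.*

The proof is in Appendix C. We combine it with Theorem 4.3 and Proposition 5.1, using $\psi=0$ when $L<e^{5/2}$.

**Corollary 5.3.** *For the Kerdock prior, the following hold.*

*(i) If $v^2\ge\sigma^2\log n$ and $1\le K\le L\le n$, then*
$$c\,\frac{n\sigma^2}{\log(2L)}\le\mathcal R_{K,L}\le C\,\frac{n\sigma^2}{\log(2L)}.$$

*(ii) If $v^2\ge\sigma^2n$, $K\ge1$ and $\log(2K)\le n$, then*
$$c\,\frac{n\sigma^2}{\log(2K)}\le\mathcal R_{K,1}\le C\,\frac{n\sigma^2\log^2n}{\log(2K)}.$$
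*In particular, for $v^2\ge\sigma^2n$ and fixed $0<\gamma<1$, the least $K$ with $\mathcal R_{K,1}\le n^{1-\gamma}\sigma^2$ is $\exp(n^{\gamma+o(1)})$.*

Suppose that $v^2\ge\sigma^2\log n$ and that $K$ and $L$ are bounded by a fixed power of $n$. On this prior, every ICNN GS denoiser is then worse than the FNE GS denoiser of Theorem 5.2(i) by a factor $\Omega(n/\log^2n)$.

## 6 Conclusion

The ICNN construction of [1] certifies pseudo-contractivity. On spread priors at high signal-to-noise ratio, it also limits the denoising gain to a logarithm of depth and smoothness, and this order cannot be improved. A better guaranteed denoiser for such priors need not abandon convex potentials or firm nonexpansiveness. It needs a different parameterization.

The results have limits. The constant in (5) is small and has not been optimized, so the bound describes growth rates and does not predict benchmark scores. We do not claim that natural images are spread. The bound concerns one evaluation of the denoiser, and does not cover its iterates or the proximal map of an ICNN. Two gaps remain open: the factor $\log^2n$ in Corollary 5.3(ii), and the sharp rate when $v^2\ll\sigma^2\Lambda$.

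## A The proof of Proposition 4.1

If $p=0$, take $\beta'=0$. Otherwise write
$$p'=\mathbb E\alpha'(G)=qp,\qquad p''=(1-q)p,\qquad b=\mathbb E[\beta(X)X].$$
Let $m'=\mathbb E[\alpha'(G)G]$ and $m''=\mathbb E[(\alpha-\alpha')(G)G]$. For a unit vector $e$ we have $\langle e,G\rangle\le t+(\langle e,G\rangle-t)_+$, and $H(t)\le\delta$. Therefore
$$\|m'\|\le tp'+\delta,\qquad\|m''\|\le tp''+\delta.\tag{7}$$

*The new first moment.* Let $\Pi'$ and $\Pi''$ be the projections onto $tp'\mathbb B$ and $tp''\mathbb B$. Put
$$\tilde b=b-\Pi''m'',\qquad b'=\Pi'\tilde b.$$
Then $\tilde b-m'=\Delta+(m''-\Pi''m'')$. By (7) and the nonexpansiveness of $\Pi'$,
$$\|b'-m'\|\le\|\tilde b-m'\|+\|\Pi'm'-m'\|\le\|\Delta\|+2\delta.$$
Also $\|\tilde b\|\le tp+tp''=tp'+2tp''$. Hence $\|b'-\tilde b\|\le2tp''$ and $\|b'-b\|\le3tp''$. The vector
$$r=b'-q^2b=q^2(b'-b)+(1-q^2)b'$$
consequently satisfies
$$\|r\|\le tp\,[3q^2(1-q)+q(1-q^2)]\le5tp\,q(1-q).$$

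*The new weight.* Proposition 3.3 and $s(X)\ge15t$ give $|h_r|\le pq(1-q)/3$. Define
$$\beta'=p'+q^2(\beta-p)+h_r.$$
Since $X$ is centered, $\beta'$ has mass $p'$ and first moment $q^2b+r=b'$, which has norm at most $tp'$. Moreover,
$$|\beta'-p'|\le\frac{pq^2}{3}+\frac{pq(1-q)}{3}=\frac{p'}{3},$$
$$\beta-\beta'=p(1-q)+(1-q^2)(\beta-p)-h_r\ge p(1-q)\Big(1-\frac{1+2q}{3}\Big)\ge0.$$
Thus $(\alpha',\beta')$ is admissible, $\beta'\le\beta$, and $\Delta'=b'-m'$ obeys the stated bound. $\square$

## B The proof of Theorem 4.2

By rescaling, assume $\theta=1$.

It suffices to treat $g\in\mathcal P_K$. Indeed, each activation is an increasing limit of finite maxima of its supporting lines. Each such maximum has the form $a+a_0r+\sum_ia_i(r-r_i)_+$ with $a_0,a_i\ge0$. Substituting these maxima into a network gives functions in $\mathcal P_K$ that increase pointwise to $g$. They are Lipschitz, so (4) passes to the limit by monotone convergence.

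Put $\rho=16Kt$ and $J(g)=\mathbb Eg(\rho G)-g(0)$. The functional $J$ is additive, vanishes on affine functions, and is non-negative on convex functions. Define
$$\epsilon_0=0,\qquad\epsilon_k=(1+1/K)\epsilon_{k-1}+2\delta.$$
Then $\epsilon_K\le2(e-1)K\delta\le4K\delta$.

**Claim.** *For $0\le k\le K$ and $g\in\mathcal P_k$, there is a subgradient $u\in\partial g(0)$ such that every admissible pair with $\|\Delta\|\le2(K-k)\delta$ satisfies*
$$\mathbb E[\alpha(G)g(G)]-\mathbb E[\beta(X)g(X)]+\langle u,\Delta\rangle\le\epsilon_kJ(g).\tag{8}$$

Taking $k=K$ and $\alpha=\beta=1$, for which $\Delta=0$, gives (4).

We prove the claim by induction on $k$. For affine $g$, the left side of (8) is zero. The inequality is preserved by non-negative combinations. It therefore suffices to treat $g=f_+$ with $f\in\mathcal P_{k-1}$. Let $a\in\partial f(0)$ be the subgradient supplied by the induction hypothesis. The three cases below depend only on $f$ and $a$.

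**Case 1: $f(0)\ge2t\|a\|$.** Take $u=a$. Since $g\ge f$ and $g(0)=f(0)$, we have $u\in\partial g(0)$ and $J(f)\le J(g)$. Apply the hypothesis to $f$ with the same pair. As $g=f+f_-$, the left side of (8) is at most
$$\epsilon_{k-1}J(g)+\mathbb Ef_-(G).$$
If $a=0$, then $f_-=0$. Otherwise put $r=f(0)/\|a\|\ge2t$. The bound $f(x)\ge f(0)+\langle a,x\rangle$ gives
$$\mathbb Ef_-(G)\le\|a\|H(r),\qquad J(g)\ge\|a\|\big(\mathbb E(r+\rho\xi)_+-r\big)=\|a\|\rho H(r/\rho).$$
Since $r-r/\rho\ge t$, (2) yields $\mathbb Ef_-(G)\le\delta J(g)$. This proves (8).

**Case 2: $f(0)<-J(g)/K$.** Here $g(0)=0$, and we take $u=0$. The left side of (8) is at most $\mathbb Eg(G)$.

Since $\rho=8K\cdot2t$, convexity shows that $f(2tx)>0$ implies $f(\rho x)>(8K-1)|f(0)|$. Also $\mathbb Eg(\rho G)=J(g)<K|f(0)|$. Markov's inequality therefore gives
$$\mathbb P(f(2tG)>0)\le1/7<Q(1).$$
For $y\ge0$, consider the closed convex set $A_y=\{x:f(2tx)\le y\}$. It contains $\mathbb B$, since otherwise a separating half-space would give $\mathbb P(G\notin A_y)\ge Q(1)$. Hence
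$$\{f\le y\}=2tA_y\supseteq A_y+t\mathbb B.$$
By (3), $\mathbb P(f(G)>y)\le\delta\,\mathbb P(f(2tG)>y)$. Integrating over $y\ge0$ gives
$$\mathbb Eg(G)\le\delta\,\mathbb Eg(2tG)\le\delta J(g).$$
The last step uses that $g$ is convex and non-negative with $g(0)=0$. This proves (8).

**Case 3: $-J(g)/K\le f(0)<2t\|a\|$.** Take $u=a$ if $f(0)\ge0$, and $u=0$ otherwise. In both situations $u\in\partial g(0)$. First,
$$J(f)\le J(g)+f_-(0)\le(1+1/K)J(g).$$
Next, $g(x)\ge\langle a,x\rangle_+-f_-(0)$ and $g(0)\le2t\|a\|$. Thus
$$J(g)\ge\frac{\rho\|a\|}{\sqrt{2\pi}}-\frac{J(g)}{K}-2t\|a\|.$$
Since $\rho/\sqrt{2\pi}\ge6Kt$, this gives $\|a\|\le J(g)/(2K)$.

Put $\alpha'=\alpha\mathbf 1_{\{f>0\}}$, and take $\beta'$ from Proposition 4.1. Then $\|\Delta'\|\le2(K-k+1)\delta$, so the induction hypothesis applies to $f$ and $(\alpha',\beta')$. Pointwise, $\alpha g=\alpha'f$ and $\beta g\ge\beta'f$. The left side of (8) is therefore at most
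$$\epsilon_{k-1}J(f)+\|a\|\big(\|\Delta\|+\|\Delta'\|\big)\le\big[(1+1/K)\epsilon_{k-1}+2\delta\big]J(g)=\epsilon_kJ(g).$$
This completes the induction. $\square$

## C The proof of Theorem 5.2

Rescale so that $\sigma=1$. Let $\phi(r)=\log(1+e^r)$. In parts (i) and (iii) we may assume that $n$ exceeds an absolute constant, since otherwise $\psi=0$ suffices.

### C.1 Part (i)

We prove a statement that also serves for (iii), by the subgradient argument familiar from proximal denoising [22].

Let $m\le n$. Let $w_j\in\mathbb R^m$ be at most $n^2/4$ unit vectors with $|\langle w_i,w_j\rangle|\le1/2$ for $i\ne j$. Put $\lambda=5\sqrt{\log n}$ and
$$P=\{q:\ \|q\|_\infty\le5\lambda,\ \ |\langle q,w_j\rangle|\le3\lambda\text{ for all }j\},\qquad\psi_0(y)=\max_{q\in P}\Big(\langle q,y\rangle-\tfrac12\|q\|^2\Big).$$
Then $\psi_0$ is convex and 1-smooth, and $\nabla\psi_0$ is the projection $\Pi_P$. We claim that
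$$\mathbb E\|z-\Pi_P(x+z)\|^2\le C\log n\tag{9}$$
whenever $x$ is a multiple of some $w_j$ and $z\sim N(0,I)$ or $z\sim N(0,2I)$.

After a change of sign, $x$ is a non-negative multiple of $w_j$. If $q\in P$ and $\langle q,w_j\rangle=3\lambda$, then $\Pi_P(x+q)=q$. Since $I-\Pi_P$ is nonexpansive,
$$\|z-\Pi_P(x+z)\|\le\|z-q\|.$$
With probability at least $1-n^{-4}$, both $\|z\|_\infty\le\lambda$ and $\max_i|\langle z,w_i\rangle|\le\lambda$ hold. On this event take $q=z+(3\lambda-\langle z,w_j\rangle)w_j$. It lies in $P$, and $\|z-q\|\le4\lambda$. Off this event take $q=3\lambda w_j$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(1)$. This proves (9).

Part (i) is the case $m=n$, with the signal vectors as the $w_j$.

### C.2 Part (ii)

Put $\tau^2=\frac25\log L\ge1$ and
$$h(r)=\phi'(\tau r-3\tau^2)-\phi'(-\tau r-2\tau v-3\tau^2).$$
The variable $A=e^{\tau\xi-3\tau^2}$ has $\mathbb EA=e^{-5\tau^2/2}$ and $\mathbb EA^2=e^{-4\tau^2}$. Using $0\le\phi'(r)\le e^r$ and $\phi''(r)\ge\max\{0,e^r-2e^{2r}\}$, we obtain
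$$|\mathbb Eh(\xi)|\le e^{-5\tau^2/2},\qquad\mathbb Eh(\xi)^2\le2e^{-4\tau^2},\qquad\mathbb Eh'(\xi)\ge\tfrac\tau2e^{-5\tau^2/2}.$$
Let $\omega=1/\mathbb Eh'(\xi)$ and define
$$F(r)=\frac\omega\tau\Big[\phi\big(\tau(r-v)-3\tau^2\big)+\phi\big(\tau(-r-v)-3\tau^2\big)\Big],\qquad\psi(y)=\frac1B\sum_aF(\langle a,y\rangle),$$
where $a$ runs over the $nB$ filter vectors. This is a softplus ICNN with one hidden layer of width $2nB=n^2/2$. It is $L$-smooth because $0\le F''\le\omega\tau/2\le L$ and $B^{-1}\sum_aaa^\top=I$.

Fix an atom $x$ of the prior. Every filter satisfies $\langle a,x\rangle=\pm v$. Since $F$ is even, we may change the signs of the filters so that all these values equal $v$. Then $B^{-1}\sum_aa=x/v$, and $F'(v+r)=\omega h(r)$.

Gaussian integration by parts gives $\mathbb E[\xi\,\omega h(\xi)]=1$. We can therefore write
$$\omega h(r)=\mu+r+W(r),\qquad|\mu|\le2/\tau,\qquad\mathbb EW(\xi)^2\le8e^{\tau^2}/\tau^2,$$
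where $W(\xi)$ is orthogonal to $1$ and $\xi$. Consequently,
$$\nabla\psi(x+Z)-Z=\frac{\mu x}{v}+\frac1B\sum_aW(\langle a,Z\rangle)\,a.$$
The first term has squared norm at most $4n/\tau^2$, and the second is centered. The Hermite expansion of $W$ starts in degree two, so
$$|\mathbb E[W(\langle a,Z\rangle)W(\langle a',Z\rangle)]|\le\langle a,a'\rangle^2\,\mathbb EW(\xi)^2.$$
The second term thus has mean square at most
$$\frac{\mathbb EW(\xi)^2}{B^2}\sum_{a,a'}|\langle a,a'\rangle|^3\le(4+\sqrt n)\,\mathbb EW(\xi)^2.$$
Since $e^{\tau^2}=L^{2/5}\le\sqrt n$, the total risk is at most $28n/\tau^2=70n/\log L$.

### C.3 Part (iii)

Let $m$ be the largest power of two with $n^{4m}\le K$, and let $C_1$ be a large absolute constant. If there is no such $m$, or if $m<C_1\log n$, then $\log(2K)\le C\log^2n$ and $\psi=0$ suffices. Otherwise $m$ divides $n$, and $m\ge\log K/(8\log n)$.

*Orthogonal blocks.* Split $\mathbb R^n$ into $n/m$ orthogonal subspaces of dimension $m$, using a uniformly random rotation. For the projection $\Pi$ onto one subspace and a fixed vector $y$, the Johnson–Lindenstrauss estimate [23] gives
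$$\Big|\tfrac nm\|\Pi y\|^2-\|y\|^2\Big|\le\tfrac18\|y\|^2$$
with probability at least $1-2e^{-cm}$. Take a union bound over all blocks and all vectors $u\pm u'$, where $u,u'$ are signal vectors. For $C_1$ large, some splitting satisfies all these estimates.

By polarization, the normalized projections of distinct signal vectors in each block have inner products of absolute value at most $(n^{-1/2}+1/8)/(7/8)\le1/2$. So (9) holds in each block. It remains to construct in each block a 1-smooth softplus ICNN of depth at most $K$ and risk $O(\log n)$. The sum of these potentials is 1-smooth and has risk $O((n/m)\log n)$, as required.

*Uniform approximation.* Fix a block, with $P$ and $\psi_0$ as in C.1. Cut $P$ by the coordinate grid of mesh $1/n$. Let $\Gamma$ be the set of vertices of the resulting cells; it contains $0$. Each vertex is determined by $m$ hyperplanes from a family of at most $n^4$, so $|\Gamma|\le K$.

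Every point of $P$ is a convex combination of vertices of one cell, and each cell has diameter at most $\sqrt m/n$. Restricting the maximum defining $\psi_0$ to $\Gamma$ therefore lowers it by at most $m/(2n^2)$, uniformly in $y$. For sufficiently large $\omega$, the function
$$\psi_1(y)=\frac1\omega\log\sum_{q\in\Gamma}\exp\Big(\omega\big(\langle q,y\rangle-\tfrac12\|q\|^2\big)\Big)$$
then satisfies $\sup|\psi_1-\psi_0|\le1/n$.

The identity $\log(e^f+e^\ell)=\ell+\phi(f-\ell)$, applied once for each additional term, computes $\psi_1$ by a softplus ICNN of depth $|\Gamma|-1$. This is the smooth form of the construction in [8]. Listing $q=0$ last removes the final affine term.

*Global smoothness.* Put $\bar\psi_i(y)=\mathbb E\psi_i(y+G)$ for $i=0,1$. Gaussian integration by parts gives, for every $y$,
$$\|\nabla\bar\psi_1(y)-\nabla\bar\psi_0(y)\|\le1/n,\qquad\|\nabla^2\bar\psi_1(y)-\nabla^2\bar\psi_0(y)\|_{\rm op}\le2/n.$$
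Both $\nabla\psi_1$ and $\nabla^2\psi_1$ are globally Lipschitz, since $\psi_1$ is a log-sum-exp of finitely many affine functions. We can therefore replace the Gaussian law in $\bar\psi_1$ by a finitely supported law so close in Wasserstein-1 distance that the gradient and Hessian change by at most $1/n$, uniformly in $y$.

The result $\psi_2$ is a finite convex combination of translates of $\psi_1$, so it has the same depth. It satisfies
$$\nabla^2\psi_2\preceq(1+3/n)I,\qquad\|\nabla\psi_2-\nabla\bar\psi_0\|\le2/n.$$
Thus $\psi_3=\psi_2/(1+3/n)$ is 1-smooth. Since $\nabla\psi_2$ takes values in $P$, this rescaling changes the gradient by at most $15\lambda\sqrt m/n$.

*The risk.* For a projected atom $x$,
$$Z-\nabla\bar\psi_0(x+Z)=\mathbb E_G\big[Z+G-\Pi_P(x+Z+G)\big].$$
Jensen's inequality and (9), with noise covariance $2I$, bound the mean square of this vector by $C\log n$. The gradient of $\psi_3$ differs from that of $\bar\psi_0$ by $O(1)$ uniformly. Hence $\psi_3$ has risk $O(\log n)$ in its block. $\square$
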